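# On the Optimal Condition Number Dependence of Black-Box Variational Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the cost of black-box variational inference (BBVI) depends on the condition number $\kappa$ of a smooth, strongly log-concave posterior. Existing guarantees for general location-scale families are quadratic in $\kappa$. We show that the correct dependence is set by the tails of the base distribution, through a quantity we call the tail kurtosis. For mean-field families with regular tails, proximal stochastic gradient descent attains the resulting rate, and in high dimension no algorithm improves on it by more than logarithmic factors. For a Student-$t$ base with $\nu>4$ degrees of freedom, the optimal number of queries is $\widetilde\Theta(d\kappa^{\nu/(\nu-2)}/\epsilon)$. For $2<\nu\le4$ it is $\widetilde\Theta(d^{4/\nu}\kappa^2/\epsilon)$, attained by a reweighted estimator. For the full-rank family, reweighting gives $O(d^2\kappa/\epsilon)$ for every base with finite variance, which is nearly optimal in the worst case over bases.

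## 1 Introduction

Black-box variational inference (BBVI; Ranganath et al., 2014; Titsias and Lázaro-Gredilla, 2014) approximates a posterior by running stochastic gradient descent (SGD) on the evidence lower bound. One implementation serves Gaussian, Laplace, Student-$t$, and other location-scale families. How this choice affects the cost of inference is only partly understood.

Kim et al. (2023) and Domke et al. (2023) proved that BBVI with proximal SGD converges on smooth, strongly log-concave posteriors. The theorem of Kim et al. covers every symmetric base distribution with finite kurtosis. Its complexity grows as $\kappa^2$, and they asked whether this is tight.

Later work has addressed parts of the question. Kim et al. (2025) reduced the dimension dependence for mean-field families but kept the factor $\kappa^2$. For Gaussian families, estimators that use Hessians have a leading term linear in $\kappa$ (Diao et al., 2023; Kim et al., 2026), and $\kappa^{1-o(1)}$ queries are necessary (Park et al., 2026). One might therefore expect a linear dependence for all families. We show that, for mean-field families, every exponent between one and two occurs.

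❶ **Improved Guarantee for Proximal BBVI:** Theorem 1 sharpens the theorem of Kim et al. (2023) under the same assumptions, changing only the stepsizes.

❷ **Guarantee Without Finite Kurtosis:** Theorem 2 covers every base with finite variance. It is linear in $\kappa$ for the full-rank family.

❸ **Optimality for Mean-Field Families:** Theorem 3 gives matching lower bounds for each regular base and for all Student-$t$ bases with finite variance. They hold for all algorithms, even with higher derivatives.

❹ **Optimality for Full-Rank Families:** Theorem 4 shows that $d^2\kappa/\epsilon$ cannot be improved uniformly over bases, up to logarithms.

| Family and base | Previous guarantee | This work | Matching lower bound |
|---|---|---|---|
| Mean-field, sub-Gaussian | $d\kappa^2\log d$ | $d\kappa\log(e\kappa)$ | for regular bases |
| Mean-field, Student-$t$, $\nu>4$ | $d^{1+2/(\nu-2)}\kappa^2$ or $d^{3/2}\kappa^2$ | $d\kappa^{\nu/(\nu-2)}$ | yes |
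| Mean-field, Student-$t$, $2<\nu<4$ | not covered | $d^{4/\nu}\kappa^2$ | yes |
| Cholesky, kurtosis $k_\varphi\le\infty$ | $d(d+k_\varphi)\kappa^2$ | $d^2\kappa$ | for the worst base |

*Table 1: Worst-case coefficient of $1/\epsilon$ in the number of gradient evaluations needed for $\mu\,\mathbb E\|\lambda-\lambda^*\|^2\le\epsilon$. Previous guarantees are from Kim et al. (2023, 2025). The last two rows use reweighting. Lower bounds hold in high dimension, up to logarithms.*

## 2 Background

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $x_+=\max(x,0)$ and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. The symbols $\lesssim$ and $\asymp$ hide constants independent of $d$, $\kappa$, and the number of queries.

### 2.1 Black-Box Variational Inference

The posterior is $\pi\propto e^{-\ell}$ on $\mathbb R^d$. The next two assumptions hold throughout.

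**Assumption 1.** The function $\ell$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$ and $\bar z=\arg\min\ell$.

**Assumption 2 (Base Distribution).** The coordinates of $u\in\mathbb R^d$ are independent. They share a symmetric density $\varphi$ with unit variance and finite entropy.

The kurtosis $k_\varphi=\mathbb Eu_1^4$ may be infinite unless stated otherwise. For $\lambda=(m,C)$, let $q_\lambda$ be the law of $\mathcal T_\lambda(u)=m+Cu$. Up to a constant, $\mathrm{D_{KL}}(q_\lambda,\pi)$ equals
$$F(\lambda)=f(\lambda)+h(\lambda),\qquad f(\lambda)=\mathbb E\,\ell(\mathcal T_\lambda(u)),\qquad h(\lambda)=-\textstyle\sum_i\log C_{ii}.$$

### 2.2 Variational Family

The scale $C$ has a positive diagonal and is parameterized linearly. It is diagonal in the **mean-field family** and lower triangular in the **Cholesky family**. We set $r=1$ in the first case and $r=d$ in the second.

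The energy $f$ is $\mu$-strongly convex and $L$-smooth (Domke, 2020), so $F$ has a unique minimizer $\lambda^*=(m^*,C^*)$. Put $g_\lambda(u)=\nabla\ell(\mathcal T_\lambda(u))$. The reparameterization gradient $\nabla f(\lambda;u)$ consists of $g_\lambda(u)$ and the entries of $g_\lambda(u)u^\top$ that correspond to free entries of $C$.

### 2.3 Existing Guarantee

Proximal SGD averages $M$ independent reparameterization gradients into $\widehat{\nabla f}$ and updates
$$\lambda_{t+1}=\operatorname{prox}_{\gamma_th}\big(\lambda_t-\gamma_t\widehat{\nabla f}(\lambda_t)\big).\tag{1}$$
The proximal map sends each diagonal entry $c$ to $(c+\sqrt{c^2+4\gamma_t})/2$ and leaves the other entries unchanged.

Define
$$\kappa_*=\frac Ld\big(\|m^*-\bar z\|^2+\|C^*\|^2\big).$$
Lemma 1 below shows that $1\le\kappa_*\le\kappa$. The main theorem of Kim et al. (2023, §4.2) gives $\mu\mathbb E\|\lambda_T-\lambda^*\|^2\le\epsilon$ after a number of gradient evaluations whose leading term is
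$$O\big(d\kappa\cdot\kappa_*C(d,\varphi)/\epsilon\big).\tag{2}$$
Here $C(d,\varphi)$ is $d+k_\varphi$ for the Cholesky family and $2k_\varphi\sqrt d+1$ for the mean-field family.

## 3 The Tail Kurtosis of a Variational Family

Bound (2) allows the target to have curvature $L$ at every sample. Stationarity prevents this when the optimal scale is of order $\mu^{-1/2}$. In one dimension, such curvature can then act on only about a $1/\kappa$ share of the variance of $u$. It produces the most noise when that share lies in the tails, which motivates the following definition.

**Definition 1 (Tail Kurtosis).** For $x\ge1$, let
$$k_r(x)=\min_{t\ge0}\{t+x\Psi_r(t)\},\qquad \Psi_r(t)=\mathbb E\big[u_1^2(u_1^2+\dots+u_r^2-t)_+\big].$$

By the formula of Rockafellar and Uryasev (2000), $k_1(x)$ is the mean of $y^2$ over the outermost $1/x$ of the probability law $y^2\varphi(y)\,dy$. In particular, $k_1(1)=k_\varphi$.

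**Proposition 1.** *Let $k_\varphi<\infty$.*

1. *The function $k_r(x)$ is nondecreasing, while $k_r(x)/x$ is nonincreasing and tends to zero. Moreover, $1\le k_r(x)\le x(r-1+k_\varphi)$.*
2. *For every $q\ge4$, $k_1(x)\le2(x\,\mathbb E|u_1|^q)^{2/(q-2)}$.*
3. *The function $k_1(x)$ is $O(\log ex)$ for sub-Gaussian bases and $O(\log^2ex)$ for sub-exponential bases. It is $\Theta(x^{2/(\nu-2)})$ for Student-$t$ bases with $\nu>4$.*
4. *$k_d(x)\le3d+(3+\log x)k_1(x)$.*

*Proof.* See Appendix A.1.

## 4 Convergence Analysis of Black-Box Variational Inference

### 4.1 Black-Box Variational Inference with Proximal SGD

**Gradient Variance Bound.** We first record what stationarity implies.

**Lemma 1.** *We have $\mathbb E\|g_{\lambda^*}(u)\|^2\le Ld$ and $1\le\kappa_*\le\kappa$.*

Let $S(\lambda)=\langle\nabla f(\lambda)-\nabla f(\lambda^*),\lambda-\lambda^*\rangle$.

**Lemma 2.** *If $k_\varphi<\infty$, then for both families and all $\lambda$,*
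$$\mathbb E\|\nabla f(\lambda;u)\|^2\le22L\,k_r(\kappa)S(\lambda)+78Ld\,k_r(\kappa_*).$$

*Proofs.* See Appendix A.2.

**Main Result.** We combine Lemma 2 with a two-stage stepsize schedule (Gower et al., 2019; Stich, 2019).

**Theorem 1.** *Let $k_\varphi<\infty$ and $\mathcal L=L(1+22k_r(\kappa)/M)$. Run (1) for $T$ iterations with*
$$\gamma_t=\frac{2}{2\mathcal L+\mu(t-\lfloor T/2\rfloor)_+}.$$
*Then*
$$\mu\,\mathbb E\|\lambda_T-\lambda^*\|^2\le\mu\|\lambda_0-\lambda^*\|^2e^{-\mu\lfloor T/2\rfloor/\mathcal L}+\frac{624\,d\kappa\,k_r(\kappa_*)}{MT}.$$
*In particular, for $M=1$, the left side is at most $\epsilon$ after*
$$O\left(\frac{d\kappa\,k_r(\kappa_*)}{\epsilon}+\kappa k_r(\kappa)\log\Big(2+\frac{\mu\|\lambda_0-\lambda^*\|^2}{\epsilon}\Big)\right)$$
*gradient evaluations.*

*Proof.* See Appendix A.3.

**Remark 1.** Theorem 1 replaces $\kappa_*C(d,\varphi)$ in (2) by $k_r(\kappa_*)$, which is never larger. For each fixed base, the worst-case dependence on the condition number becomes $o(\kappa^2)$. For sub-exponential bases, it is linear up to logarithms.

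### 4.2 Reweighting the Reparameterization Gradient

Let $w\ge1$ be a weight function with $Z=\mathbb Ew(u)<\infty$. Draw $u$ from the density $w(u)\prod_i\varphi(u_i)/Z$ and use the unbiased estimator $Z\nabla f(\lambda;u)/w(u)$. This applies importance sampling for SGD (Needell et al., 2014; Zhao and Zhang, 2015) to the base noise.

**Theorem 2.** *No condition on $k_\varphi$ is needed. With the reweighted estimator, Theorem 1 holds with both $k_r(\kappa)$ and $k_r(\kappa_*)$ replaced by $\bar k$, in either of these cases:*

1. *For either family, take $w(u)=1+\|u\|^2$ and $\bar k=d+1$.*
2. *For the mean-field family, let $b$ solve $d\,\mathbb E(u_1^2-b)_+=b$. Take $w(u)=1+\sum_i(u_i^2-b)_+/b$ and $\bar k=1+\kappa\,\mathbb E[u_1^2\min(u_1^2,b)]$.*

*Proof.* See Appendix A.3.

**Remark 2.** Both proposals are mixtures in which at most one coordinate comes from a tilted univariate density. The first gives the leading term $O(d^2\kappa/\epsilon)$. For Student-$t$ bases, $b\asymp d^{2/\nu}$. The second therefore gives $O(d^{4/\nu}\kappa^2/\epsilon)$ for $2<\nu<4$, and $O(d\kappa^2\log(ed)/\epsilon)$ for $\nu=4$.

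## 5 Lower Bounds for Black-Box Variational Inference

A query at $z$ may return any information determined by $\ell$ on arbitrarily small neighborhoods of $z$. This includes the value and all derivatives that exist. Algorithms may be randomized and adaptive, and they know $\varphi$ and $\kappa$.

Rescale so that $\mu=1$, and define
$$\mathfrak M_n=\inf_{\text{algorithms with at most }n\text{ queries}}\ \sup_{\ell}\ \mathbb E\|\widehat\lambda-\lambda^*\|^2.$$
The supremum is over all $1$-strongly convex, $\kappa$-smooth targets. We always take $n\ge3$.

### 5.1 Mean-Field Family

**Assumption 3 (Regular Tails).** For some $\delta>0$, $\mathbb E|u_1|^{4+\delta}<\infty$. On $[1,\infty)$, the density $\varphi$ is positive and continuously differentiable, with
$$x|(\log\varphi)'(x)|\lesssim1+|\log\varphi(x)|.$$

Gaussian, Laplace, and logistic bases satisfy this assumption. So do Student-$t$ bases with $\nu>4$.

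**Theorem 3.** *Consider the mean-field family with $\kappa\ge2$. In each case below there is a constant $a$, depending only on $\varphi$, such that the bound holds whenever $\min(d,n)\ge(\kappa\log n)^a$.*

1. *Under Assumption 3,*
$$\mathfrak M_n\gtrsim\frac{d\kappa\,k_1(\kappa)}{n\log^{19}n}.$$
2. *For a Student-$t$ base with $2<\nu\le4$,*
$$\mathfrak M_n\gtrsim\frac{d\kappa^2\min(d,n)^{4/\nu-1}}{n\log^{19}n}.$$

*Proof.* See Appendix A.4.

With $n=MT$, the first bound matches the leading term of Theorem 1 up to logarithms. The second matches Theorem 2 when $n\ge d$.

To learn the scale of a coordinate, an algorithm must query that coordinate in its tail. The hard targets reveal nothing when too many coordinates are in their tails at once. Oversampling the tails therefore gains little.

**Remark 3.** This answers the tightness question of Kim et al. (2023) for mean-field families. Fix $\beta<2$, choose $\nu>4$ with $\nu/(\nu-2)>\beta$, and let $d$ be a large power of $\kappa$. The Student-$t$ base then satisfies their assumptions, yet no algorithm has complexity $\widetilde O(d\kappa^\beta/\epsilon)$. Among guarantees linear in $d$, two is thus the smallest exponent valid for their whole class.

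### 5.2 Cholesky Family

**Theorem 4.** *There is an absolute constant $a$ with the following property. Suppose $\kappa\ge5$, $d\ge a\kappa\log^2n$, and $n\ge ad\kappa^2\log^2n$. Then there is a base with $u_1^2\le d$ almost surely for which the Cholesky family satisfies*
$$\mathfrak M_n\ge\frac{d^2\kappa}{a\,n\log^2n}.$$

*Proof.* See Appendix A.5.

**Remark 4.** This base has $k_\varphi\le k_1(\kappa)\le d$. Theorems 1 and 2 are therefore both optimal for it up to logarithms, while the worst case of (2) is larger by a factor $\kappa$.

## 6 Discussions

**Conclusions.** The base distribution affects the exponent of $\kappa$ in the cost of BBVI. For regular mean-field families in high dimension, the tail kurtosis determines that cost up to logarithms. The ordinary reparameterization gradient already attains it.

**Related Works.** Domke (2019) bounded the gradient variance using smoothness alone. Our bounds also use convexity and stationarity. Comparing the noise at an iterate with the noise at the optimum is standard (Bach and Moulines, 2011; Gower et al., 2019).

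The closest upper bound is that of Kim et al. (2025). They also identify a limit on arguments that use only spectral bounds on the Hessian. Our proof compares gradients at samples that differ in one coordinate, a device familiar from Efron and Stein (1981).

The closest lower bound is that of Park et al. (2026), for full-rank Gaussians at fixed accuracy. Our constructions use the random-sign method of Bakhvalov (1959). Theorem 4 also smooths a maximum of simple convex functions, as in Guzmán and Nemirovski (2015).

**Limitations.** We assume strong log-concavity and known curvature bounds. The lower bounds need $d$ to be large relative to $\kappa$, and their logarithms are not optimized. Theorem 3 excludes bases with bounded support. The base in Theorem 4 depends on $d$ and $n$, so that theorem does not establish optimality for any fixed full-rank family.

**Open Problems.** It remains to determine the complexity of the Cholesky family for a fixed heavy-tailed base. The heavy-tailed mean-field problem is also unresolved here when $\kappa$ is much larger than $d$.

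## References

- Bach, F., and Moulines, E. (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NeurIPS*.
- Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31, 2015.
- Diao, M., Balasubramanian, K., Chewi, S., and Salim, A. (2023). Forward-backward Gaussian variational inference via JKO in the Bures–Wasserstein space. *ICML*.
- Domke, J. (2019). Provable gradient variance guarantees for black-box variational inference. *NeurIPS*.
- Domke, J. (2020). Provable smoothness guarantees for black-box variational inference. *ICML*.
- Domke, J., Gower, R., and Garrigos, G. (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS*.
- Efron, B., and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9.
- Gower, R., et al. (2019). SGD: General analysis and improved rates. *ICML*.
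- Guzmán, C., and Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31.
- Kim, K., Oh, J., Wu, K., Ma, Y.-A., and Gardner, J. R. (2023). On the convergence of black-box variational inference. *NeurIPS*.
- Kim, K., Ma, Y.-A., Campbell, T., and Gardner, J. R. (2025). Nearly dimension-independent convergence of mean-field black-box variational inference. arXiv:2505.21721.
- Kim, K., Fu, Q., Ma, Y.-A., Gardner, J. R., and Campbell, T. (2026). Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. arXiv:2602.18718.
- Needell, D., Srebro, N., and Ward, R. (2014). Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *NeurIPS*.
- Park, J. R., Jang, U., and Chen, Y. (2026). Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.
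- Ranganath, R., Gerrish, S., and Blei, D. (2014). Black box variational inference. *AISTATS*.
- Rockafellar, R. T., and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2.
- Stich, S. U. (2019). Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232.
- Titsias, M., and Lázaro-Gredilla, M. (2014). Doubly stochastic variational Bayes for non-conjugate inference. *ICML*.
- Zhao, P., and Zhang, T. (2015). Stochastic optimization with importance sampling for regularized loss minimization. *ICML*.

## A Proofs

### A.1 Properties of the Tail Kurtosis

**Proof of Proposition 1.**

(1) The minimum exists by continuity and coercivity. Monotonicity follows from the definition and from $k_r(x)/x=\min_t\{t/x+\Psi_r(t)\}$. This ratio tends to zero because $\Psi_r(t)\to0$. Taking $t=0$ gives the upper bound. The lower bound follows from $t+\Psi_r(t)\ge\Psi_r(0)\ge1$.

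(2) Use $\Psi_1(t)\le t^{2-q/2}\mathbb E|u_1|^q$ with $t=(x\mathbb E|u_1|^q)^{2/(q-2)}$.

(3) For the first two claims, take $q=4+\log x$ in part 2. The $q$th moments are at most $O(q)^{q/2}$ and $O(q)^q$, respectively. For the Student-$t$ base, use $\Psi_1(t)\asymp(1+t)^{2-\nu/2}$.

(4) Put $k=k_1(x)$. The minimizing threshold is at most $k$, so $\Psi_1(k)\le k/x$. Let $W=\sum_{i\ge2}\min(u_i^2,k)$. Then
$$(\|u\|^2-t)_+\le(k+W-t)_++\textstyle\sum_i(u_i^2-k)_+.$$
Multiply by $u_1^2$ and take expectations. Since $\mathbb E(u_1^2-k)_+\le\Psi_1(k)/k$, the sum contributes at most $(k+d)/x$.

The inequality $e^y\le1+2y$ on $[0,1]$ gives $\mathbb Ee^{W/k}\le e^{2d/k}$. Take $t=2d+k+k\log x$. Because $y_+\le ke^{y/k}$ and $W$ is independent of $u_1$, the first term contributes at most $k/x$. Hence $t+x\Psi_d(t)\le3d+(3+\log x)k$. ∎

### A.2 Gradient Variance

Write $g^*=g_{\lambda^*}$. We use co-coercivity,
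$$\|\nabla\ell(z)-\nabla\ell(z')\|^2\le L\langle\nabla\ell(z)-\nabla\ell(z'),z-z'\rangle,$$
and the identity $\mathbb E\|m+Cu\|^2=\|m\|^2+\|C\|^2$.

Note that $S(\lambda)=\mathbb E\langle g_\lambda-g^*,\mathcal T_\lambda-\mathcal T_{\lambda^*}\rangle$. Strong convexity, Bessel's inequality, and co-coercivity therefore give
$$\mu\|\lambda-\lambda^*\|^2\le S(\lambda),\qquad\|\nabla f(\lambda)-\nabla f(\lambda^*)\|^2\le\mathbb E\|g_\lambda-g^*\|^2\le LS(\lambda).\tag{3}$$

**Proof of Lemma 1.** Stationarity in $m$ gives $\mathbb Eg^*=0$. Differentiating $F(m^*,tC^*)$ at $t=1$ gives $\mathbb E\langle g^*,C^*u\rangle=d$. Hence
$$\mathbb E\langle g^*,\mathcal T_{\lambda^*}(u)-\bar z\rangle=d.$$
Since $\nabla\ell(\bar z)=0$, co-coercivity yields $\mathbb E\|g^*\|^2\le Ld$. The left side of the display also lies between $\mu$ and $L$ times $\mathbb E\|\mathcal T_{\lambda^*}(u)-\bar z\|^2=\kappa_*d/L$. Thus $1\le\kappa_*\le\kappa$. ∎

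**Proof of Lemma 2.** For nonnegative, nondecreasing $\vartheta$, Chebyshev's association inequality gives
$$\mathbb E\vartheta(u_1^2)\le\mathbb E[u_1^2\vartheta(u_1^2)].\tag{4}$$

*Cholesky family.* Suppose $\|v(u)\|\le L\|b+Bu\|$ for a vector $b$ and a matrix $B$. Split $\|u\|^2\le t+(\|u\|^2-t)_+$. The cross terms in $\mathbb E[(\|u\|^2-t)_+\|b+Bu\|^2]$ vanish by sign symmetry. Exchangeability and (4), applied conditionally on the other coordinates, give
$$\mathbb E(1+\|u\|^2)\|v\|^2\le(1+t)\mathbb E\|v\|^2+L^2\Psi_d(t)(\|b\|^2+\|B\|^2).$$
Apply this to $v=g_\lambda-g^*$ and to $v=g^*$, optimizing $t$ separately. By (3), Lemma 1, and $k_d\ge1$,
$$\mathbb E\|\nabla f(\lambda;u)-\nabla f(\lambda^*;u)\|^2\le2Lk_d(\kappa)S(\lambda),\qquad\mathbb E\|\nabla f(\lambda^*;u)\|^2\le2Ld\,k_d(\kappa_*).$$

*Mean-field family.* Suppose each $v_i(u)$ is $Lb_i$-Lipschitz in $u_i$. Let $u^{(i)}$ be $u$ with $u_i$ replaced by an independent copy $u_i'$. Then
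$$v_i(u)^2\le2v_i(u^{(i)})^2+2L^2b_i^2(u_i-u_i')^2.$$
The vector $u^{(i)}$ has the law of $u$ and is independent of $u_i$. For nondecreasing $\vartheta$ with $0\le\vartheta(y)\le y$, inequality (4) therefore gives
$$\sum_i\mathbb E[\vartheta(u_i^2)v_i^2]\le2\mathbb E\|v\|^2+4L^2\|b\|^2\,\mathbb E[u_1^2\vartheta(u_1^2)].\tag{5}$$
Taking $\vartheta(y)=(y-t)_+$, we obtain
$$\sum_i\mathbb E(1+u_i^2)v_i^2\le(3+t)\mathbb E\|v\|^2+4L^2\|b\|^2\Psi_1(t).\tag{6}$$

Let $c$ and $c^*$ be the diagonals of $C$ and $C^*$. For $v=g^*$, take $b=c^*$ and the threshold that attains $k_1(\kappa_*)$. Then (6) gives
$$\mathbb E\|\nabla f(\lambda^*;u)\|^2\le7Ld\,k_1(\kappa_*).$$

For $v=g_\lambda-g^*$, take $b=c+c^*$, so that $\|b\|^2\le2S(\lambda)/\mu+8\kappa_*d/L$. Use the threshold that attains $k_1(\kappa)$. It satisfies $\Psi_1(t)\le k_1(\kappa)/\kappa\le k_1(\kappa_*)/\kappa_*$. Hence
$$\mathbb E\|\nabla f(\lambda;u)-\nabla f(\lambda^*;u)\|^2\le11Lk_1(\kappa)S(\lambda)+32Ld\,k_1(\kappa_*).$$

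For both families, $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ finishes the proof. ∎

### A.3 Convergence of Proximal Black-Box Variational Inference

**Proof of Theorem 1.** Put $\sigma^2=78Ld\,k_r(\kappa_*)/M$ and $e_t=\mathbb E\|\lambda_t-\lambda^*\|^2$. The proximal map is nonexpansive, and $\lambda^*$ is a fixed point of the exact proximal gradient step. By (3), Lemma 2, and $\gamma_t\le1/\mathcal L$,
$$e_{t+1}\le e_t-\gamma_t(2-\gamma_t\mathcal L)\mathbb ES(\lambda_t)+\gamma_t^2\sigma^2\le(1-\mu\gamma_t)e_t+\gamma_t^2\sigma^2.$$

Let $t_0=\lfloor T/2\rfloor$ and $q=2\mathcal L/\mu\ge2$. The constant-stepsize stage gives
$$e_{t_0}\le e_0\exp(-\mu t_0/\mathcal L)+\frac{2\sigma^2}{\mu^2q}.$$
In the second stage $\gamma_{t_0+j}=2/(\mu(q+j))$, so
$$(q+j)^2e_{t_0+j+1}\le(q+j-1)^2e_{t_0+j}+4\sigma^2/\mu^2.$$
Summing over the $N=T-t_0\ge T/2$ remaining steps yields
$$e_T\le e_0\exp(-\mu t_0/\mathcal L)+\frac{2(q-1)+4N}{(q+N-1)^2}\,\frac{\sigma^2}{\mu^2}\le e_0\exp(-\mu t_0/\mathcal L)+\frac{8\sigma^2}{\mu^2T}.\qquad∎$$

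**Proof of Theorem 2.** The preceding proof used only unbiasedness and the bound of Lemma 2. The reweighted estimator has second moment $Z\,\mathbb E[\|\nabla f(\lambda;u)\|^2/w(u)]$, with the expectation taken under the base law. Also, $\mathbb E\|g_\lambda\|^2\le2L(S(\lambda)+d)$.

In case 1, $Z=d+1$, and the second moment is at most $2(d+1)L(S(\lambda)+d)$.

In case 2, $Z=2$ and $u_i^2/w(u)\le\min(u_i^2,b)$. Apply (5) to $v=g_\lambda$ with $\vartheta(y)=\min(y,b)$, and use $\|c\|^2\le2(S(\lambda)+d)/\mu$. The second moment is at most
$$L(S(\lambda)+d)\big(12+16\kappa\,\mathbb E[u_1^2\min(u_1^2,b)]\big).$$
In both cases, the bound of Lemma 2 holds with $\bar k$. ∎

### A.4 Lower Bound for the Mean-Field Family

Write $H=\log n$ and $\rho=H^{-3}$. We first prove a bound for a given tail level $\tau$, and then choose the level.

**Lemma 3.** *Fix $A\ge1$. Let $\kappa\ge2$, and let $n$ be sufficiently large in terms of $A$. Suppose $\tau\ge1$ and $P=\tau\varphi(\tau)>0$ satisfy:*

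- *(a) $\varphi(\tau)/A\le\varphi(x)\le A\varphi(\tau)$ for $\tau\le x\le(1+1/(AH))\tau$;*
- *(b) $\mathbb E[u_1^2;|u_1|>\tau]\le A\tau^2P\le\rho/\kappa$;*
- *(c) $\min(d,n)\ge H^3/P$.*

*Then $\mathfrak M_n\gtrsim d\kappa^2\tau^4P/(nH^{15})$, with a constant depending only on $A$.*

**Proof.**

*Step 1: blocks.* Let $p=\mathbb P(|u_1|>\tau)$. By (a) and (b),
$$2P/(A^2H)\le p\le AP\le\rho.$$
Let $N$ be the largest integer with $(1-p)^N\ge1/2$. Since $p$ is small,
$$1/(2p)\le N\le1/p,\qquad(1-p)^N\le1/2+p.$$
By (c), $N\le n$. Choose $J\ge1$ with $2n\le N2^J<4n$. Then $J\lesssim H$, and (c) gives $(J+1)N\le d$.

Form as many disjoint blocks of $(J+1)N$ coordinates as possible. There are at least $d/(2(J+1)N)$ of them. Split each block into groups $I_0,\dots,I_J$ of size $N$.

*Step 2: targets.* Fix smooth functions $\chi_0,\chi_1:[0,\infty)\to[0,1]$ with these properties:

- $\chi_0(0)=1$, and $\chi_0=0$ on $[1,\infty)$.
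- $\chi_1$ is nondecreasing, vanishes on $[0,2]$, and equals one on $[4,\infty)$.

Put $\eta=\rho\tau$ and $Q_I(z)=\eta^{-2}\sum_{i\in I}(|z_i|-\tau)_+^2$. In each block, for $i\in I_0$ and $\omega\in\{0,1\}^J$, define
$$B_{i,\omega}=\chi_1(Q_{\{i\}})\,\chi_0(Q_{I_0\setminus\{i\}})\prod_{j=1}^J\chi_{\omega_j}(Q_{I_j}).$$
The $N2^J$ functions in a block have pairwise disjoint closed supports. They are continuously differentiable, and smooth away from the hyperplanes $|z_i|=\tau$.

Let $\Pi(z)=\operatorname{diag}(\mathbf 1\{|z_i|>\tau\})$. We have $\|\nabla Q_I\|^2=4Q_I/\eta^2$ and $0\preceq\nabla^2Q_I\preceq2\Pi/\eta^2$. The derivatives of both cutoffs vanish beyond $4$. Each factor of $B_{i,\omega}$ thus has gradient norm $O(\eta^{-1})$ and Hessian operator norm $O(\eta^{-2})$.

The $J+2$ factors use disjoint coordinates, and none varies with $z_i$ when $|z_i|<\tau$. The product rule and Cauchy–Schwarz give, for an absolute constant $a_0$,
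$$-a_0J\eta^{-2}\Pi\preceq\nabla^2B_{i,\omega}\preceq a_0J\eta^{-2}\Pi\quad\text{almost everywhere.}$$

Set $\alpha=(\kappa-1)\eta^2/(2a_0J)$. Draw an independent uniform sign $\theta_{i,\omega}$ for each function in each block, and let
$$\ell(z)=\frac{\|z\|^2}2+\frac{\kappa-1}4\sum_{i=1}^d(|z_i|-\tau)_+^2+\alpha\sum_{\text{blocks}}\sum_{i,\omega}\theta_{i,\omega}B_{i,\omega}(z).$$
Its gradient is Lipschitz, and
$$\mathrm I\preceq\nabla^2\ell\preceq\mathrm I+(\kappa-1)\Pi\quad\text{almost everywhere.}\tag{7}$$
Every choice of signs therefore gives an admissible target.

*Step 3: the optimum.* The target is even in each coordinate, so $m^*=0$. Evenness and (7) also give
$$z_i^2\le z_i\partial_i\ell(z)\le z_i^2\big(1+\kappa\mathbf 1\{|z_i|>\tau\}\big).$$
Stationarity in $c_i$ says that $\mathbb E_{q_{\lambda^*}}[z_i\partial_i\ell(z)]=1$. The left inequality gives $c_i^*\le1$. The right inequality and (b) then give $(c_i^*)^2\ge1/(1+\rho)$. Thus $c^*$ lies in the box $\mathcal C=[1-\rho,1]^d$.

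Projecting the algorithm's output onto $\{0\}\times\mathcal C$ cannot increase its error. We may therefore assume that it outputs $(0,\widehat c)$ with $\widehat c\in\mathcal C$.

Since $u$ has a density and $\nabla\ell$ is Lipschitz, we may differentiate $f$ twice under the expectation. On $\mathcal C$, (7) and (b) give
$$0\preceq\nabla_c^2f\preceq\big(1+\kappa\mathbb E[u_1^2;|u_1|>\tau]\big)\mathrm I\preceq2\mathrm I.$$
We also have $0\preceq\nabla_c^2h\preceq4\mathrm I$ there. Consequently,
$$\|\nabla_cF(0,\widehat c)\|\le6\|\widehat c-c^*\|.\tag{8}$$

*Step 4: the effect of one sign.* Fix $c\in\mathcal C$ and let $z_i=c_iu_i$. For $|I|\le N$,
$$\mathbb E\chi_0(Q_I)\ge(1-p)^N\ge1/2.$$
If some $i\in I$ has $|u_i|\ge(1+4\rho)\tau$, then $|z_i|\ge\tau+2\eta$ and $\chi_1(Q_I)=1$. By (a), the event $\tau<|u_i|<(1+4\rho)\tau$ has probability at most $8A\rho P$. Hence, for $|I|=N$,
$$\mathbb E\chi_1(Q_I)\ge\tfrac12-p-8AN\rho P\ge\tfrac12-O(H^{-2}).$$
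For large $n$, the product of the expectations of the last $J+1$ factors of $B_{i,\omega}$ is therefore at least $2^{-J-2}$.

The first factor is $\zeta(c_i|u_i|)$, where $\zeta$ increases from zero to one on $[\tau,\tau+2\eta]$. By (a),
$$\frac{d}{dc_i}\mathbb E\zeta(c_i|u_i|)=2\int_\tau^{(1+4\rho)\tau}x\,\zeta'(c_ix)\varphi(x)\,dx\ge\frac{2P}A.$$
The factors are independent. Uniformly over $c\in\mathcal C$, we conclude that
$$\partial_{c_i}\mathbb EB_{i,\omega}(z)\gtrsim P2^{-J}.\tag{9}$$

*Step 5: unrevealed signs.* Fix the algorithm's randomness. Answer a query by revealing, in every block, the sign of the function whose support contains the query, if there is one. These signs determine $\ell$ near the query.

After $n$ queries, at least $N2^J/2$ signs per block remain unrevealed. Given the transcript, they are independent and uniform, while $\widehat c$ is fixed. The vector $\nabla_cF(0,\widehat c)$ is affine in these signs. Its conditional second moment is thus at least the sum of the squared norms of their coefficients. By (9),
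$$\mathbb E\|\nabla_cF(0,\widehat c)\|^2\gtrsim\frac d{JN}\cdot N2^J\cdot\alpha^2P^24^{-J}\gtrsim\frac{d\alpha^2P}{Jn}.$$
The last step uses $2^{-J}>N/(4n)\ge1/(8APn)$. Finally, $\alpha\gtrsim\kappa\tau^2H^{-7}$ and $J\lesssim H$. Together with (8), this proves the bound on average over the signs, and hence for some target. ∎

**Lemma 4.** *Under Assumption 3, there is a constant $A\ge2$ with the following property. For every sufficiently large $R$ there is $\tau\ge1$ such that, with $P=\tau\varphi(\tau)$:*

1. *$\varphi(\tau)/2\le\varphi(x)\le\varphi(\tau)$ for $\tau\le x\le(1+1/(A\log R))\tau$;*
2. *$\mathbb E[u_1^2;|u_1|>\tau]\le\tau^2P\le1/R$ and $P\ge R^{-A}$;*
3. *$k_1(R)\le AR\tau^4P\log R$.*

**Proof.** Let $U(x)=1+|\log\varphi(x)|$. Assumption 3 and Grönwall's inequality give $U(y)\lesssim U(x)$ for $1\le x\le y\le2x$. Integrating $(\log\varphi)'$ then gives a constant $a_1>0$ such that
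$$\varphi(y)\ge\varphi(x)/2\qquad\text{for }x\le y\le x(1+a_1/U(x)).\tag{10}$$

Restricting the $(4+\delta)$th moment to this interval yields $x^{5+\delta}\varphi(x)\lesssim U(x)$. In particular, $\varphi$ is bounded on $[1,\infty)$. Either $\varphi(x)\le x^{-5-\delta}$, or $U(x)\lesssim\log(ex)$. In both cases,
$$\varphi(x)\lesssim x^{-5-\delta/2}.\tag{11}$$

For $R>1/\varphi(1)$, let $x_0\ge1$ be the largest solution of $x^3\varphi(x)=1/R$. Let $\tau$ maximize $x^5\varphi(x)$ on $[x_0,\infty)$. Both exist by (11). By construction,
$$\tau^2P\le1/R,\qquad R\tau^4P\ge x_0^2\ge1,\qquad\varphi(x)\le\varphi(\tau)(\tau/x)^5\quad(x\ge\tau).$$
Integrating the third inequality gives $\mathbb E[u_1^2;|u_1|>\tau]\le\tau^2P$. The second inequality and (11) show that $\tau$, $1/P$, and $1/\varphi(\tau)$ are at most a fixed power of $R$. With (10), this proves claims 1 and 2.

For claim 3, take $t=x_0^2$ in Definition 1:
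$$k_1(R)\le x_0^2+2R\int_{x_0}^\infty x^4\varphi(x)\,dx.$$
The integrand is at most $\tau^4P/x$. Its integral up to $R^{2/\delta}$ is therefore $O(\tau^4P\log R)$. By (11), the remainder is $O(1/R)$. The bound $R\tau^4P\ge x_0^2\ge1$ finishes the proof. ∎

**Proof of Theorem 3.** Choosing $a$ large makes $n$ as large as Lemma 3 requires.

(1) Apply Lemma 4 with $R=A\kappa H^3$. For large $a$, we have $R\le n$ and $H^3R^A\le\min(d,n)$. Conditions (a)–(c) of Lemma 3 follow. Moreover,
$$\kappa\tau^4P\gtrsim\frac{k_1(R)}{H^4}\ge\frac{k_1(\kappa)}{H^4}.$$
Lemma 3 now gives the claim.

(2) Put $D=\min(d,n)$ and $\tau=(D/H^4)^{1/\nu}$. Since $\varphi(x)\asymp x^{-\nu-1}$ on $[1,\infty)$, we have $P\asymp H^4/D$. Conditions (a) and (c), and the first inequality in (b), hold with $A$ depending only on $\nu$.

Since $\nu>2$, the quantity $\tau^2P\asymp(D/H^4)^{2/\nu-1}$ satisfies the second inequality in (b) for large $a$. Finally, $\tau^4P\gtrsim D^{4/\nu-1}/H^4$, and Lemma 3 applies. ∎

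### A.5 Lower Bound for the Cholesky Family

**Proof of Theorem 4.** Assume $d=2D$. For odd $d$, append a coordinate with potential $z_d^2/2$. Write $z=(z_A,z_B)$ for the two halves of a vector.

We choose three absolute constants in order: $a_1$ large, $a_2$ small, and $a$ large. Set
$$s=\lceil a_1\log n\rceil,\quad p=s/D,\quad v=1-\frac1{3D^2},\quad t^2=v/p,\quad\beta^2=a_2\kappa/s,\quad N=\lfloor1/p\rfloor.$$
Choose $K=2^J$ with $2n\le NK<4n$. The hypotheses ensure that
$$D\ge2\kappa s^2,\qquad K\ge9s^3\kappa^2,\qquad s\ge4J+1.\tag{12}$$

*Step 1: the base.* Let $u_i=X_i+\xi_i$ with independent summands. The variable $X_i$ equals each of $\pm t$ with probability $p/2$, and is zero otherwise. The variable $\xi_i$ is uniform on $[-1/D,1/D]$. Assumption 2 holds, and $u_i^2\le d$.

Draw independent uniform vectors $\theta_{j,\omega}\in\{\pm1\}^D$ for $j\le N$ and $\omega\in\{\pm1\}^J$. Say that $x\in\{0,\pm t\}^D$ has *type* $(j,\omega)$ if:

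- its first nonzero entry is at position $j\le N$; and
- it has at least $J$ nonzero entries after position $N$, the first $J$ of which have signs $\omega$.

For such $x$, set $e_x=\beta\operatorname{sign}(x_j)\theta_{j,\omega}$. For all other $x$, set $e_x=0$.

The probability $\pi_j$ that $X_A$ has type $(j,\omega)$ does not depend on $\omega$. We have $(1-p)^{N-1}\ge1/e$, and the number of nonzero entries after position $N$ is binomial with mean at least $4J$. Hence $p/(6K)\le\pi_j\le p/K$.

Flipping the first nonzero entry of $x$ preserves its type and negates $e_x$. Thus $\mathbb Ee_{X_A}=0$. By the same symmetry, column $j\le N$ of $E=\mathbb E[e_{X_A}u_A^\top]$ is
$$\beta t\pi_j\textstyle\sum_\omega\theta_{j,\omega},\tag{13}$$
and the other columns vanish. These expectations are over $u$ only.

*Step 2: targets.* Let $c_0>0$ solve $c_0+v=1/c_0$, and put $\gamma=c_0-1/(\kappa-1)\in[1/3,1]$. Define
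$$W(y)=\frac{\|y_A\|^2}{2\gamma}+\beta\|y_B\|_1,\qquad W_x(y)=\langle x,y_A\rangle+\langle e_x,y_B\rangle-\frac{\gamma\|x\|^2}2+\frac{\gamma t^2}{10}.$$
Let $\psi=\max(W,\max_xW_x)$ and
$$\ell(z)=\frac{\|z\|^2}2+\min_y\Big\{\psi(y)+\frac{\kappa-1}2\|z-y\|^2\Big\}.$$
The second term is the Moreau envelope of a convex function. Therefore $\ell$ is $1$-strongly convex and $\kappa$-smooth.

We have
$$W_x(y)-W(y)=\frac{\gamma t^2}{10}-\frac{\|y_A-\gamma x\|^2}{2\gamma}-\big(\beta\|y_B\|_1-\langle e_x,y_B\rangle\big).\tag{14}$$
The last bracket is nonnegative. Hence $W_x\ge W$ only inside the cylinder $\mathcal Z_x=\{y:\|y_A-\gamma x\|^2\le\gamma^2t^2/5\}$. These cylinders are closed, pairwise disjoint, and independent of $\theta$.

*Step 3: each query reveals at most one vector.* Let $y_0$ be the proximal point of $W$ at $z$, which does not depend on $\theta$. If $y_0$ lies in no cylinder, it is also the proximal point of $\psi$.

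Otherwise $y_0\in\mathcal Z_x$ for a unique $x$. Let $y_1$ be the proximal point of $\max(W,W_x)$. Either $W_x(y_1)\ge W(y_1)$, or local optimality forces $y_1=y_0$. In both cases $y_1\in\mathcal Z_x$. All other pieces are inactive there, so $y_1$ is the proximal point of $\psi$.

Since $y_0$ is continuous in $z$, the target near $z$ is determined by at most one $\theta_{j,\omega}$. Its index depends only on $z$.

*Step 4: the optimum.* Consider the candidate
$$\lambda^\circ=\left(0,\begin{pmatrix}c_0\mathrm I&0\\-E&\mathrm I\end{pmatrix}\right).$$
By the definitions of $c_0$ and $E$, it would be stationary if
$$\nabla\ell(z)=z+(X_A,e_{X_A})\qquad\text{at }z=\mathcal T_{\lambda^\circ}(u)\tag{15}$$
held almost surely. We show that (15) fails only with very small probability.

By (13) and Hoeffding's inequality, all entries of $E$ are at most $\beta tp\sqrt{s/K}$ in absolute value, except with probability $2D^2e^{-s/2}$. By Chernoff's inequality, each half of $X$ has at most $2s$ nonzero entries, except with probability $2e^{-s/3}$. On these events, $\|u_A\|_1,\|u_B\|_1\le3st$, and (12) gives
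$$\|Eu_A\|_1\le3D\beta s^{3/2}/\sqrt K\le D\beta/\kappa.$$

Let $x=X_A$ and $y=z-(x,e_x)/(\kappa-1)$. Then
$$y_A-\gamma x=c_0\xi_A,\qquad\|y_B\|_1\le3st+3D\beta/\kappa.$$
The two terms subtracted in (14) total at most
$$2/D+6\beta st+6D\beta^2/\kappa\le2/D+(6\sqrt{a_2}+12a_2)t^2\le t^2/30.$$
Thus $\psi(y)=W_x(y)$ and $(x,e_x)\in\partial\psi(y)$. This identifies $y$ as the proximal point and proves (15).

On the exceptional events, $\|u\|$, $\|z\|$, and both sides of (15) are bounded by a fixed power of $d$. For $\nabla\ell$, this follows from $\kappa$-smoothness, $\ell\ge0$, and $\ell(0)\le t^2$. Since $n\ge d$, strong convexity and a large choice of $a_1$ give
$$\mathbb E_\theta\|\lambda^\circ-\lambda^*\|^2\le\mathbb E_\theta\|\nabla F(\lambda^\circ)\|^2\le n^{-2}.\tag{16}$$

*Step 5: unrevealed vectors.* Fix the algorithm's randomness, and answer each query by revealing the vector from Step 3. At least $NK/2$ vectors remain unrevealed. Given the transcript, they are independent and uniform.

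By (13), each contributes $D\beta^2t^2\pi_j^2\gtrsim D\beta^2p/K^2$ to the total conditional variance of $\lambda^\circ$. Hence
$$\mathbb E\|\widehat\lambda-\lambda^\circ\|^2\gtrsim\frac{D\beta^2Np}{K}\gtrsim\frac{D\beta^2N}{n}\gtrsim\frac{d^2\kappa}{n\log^2n}.$$
Finally, $\|\widehat\lambda-\lambda^*\|^2\ge\frac12\|\widehat\lambda-\lambda^\circ\|^2-\|\lambda^\circ-\lambda^*\|^2$. Combining this with (16) proves the theorem. ∎
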